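\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ser}{\mathcal S}
\newcommand{\Par}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\title{Serial and parallel retrieval alternate across scales in the hierarchical Hopfield network with wide branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Hopfield networks have been proposed as systems that can recall either one pattern or several at once. We determine which of the two happens in equilibrium, at every scale, when each block has a large fixed number $b$ of sub-blocks and the temperature is below a negative power of $b$. The network stores a fixed number $p\ge3$ of random binary patterns. The decay exponent $\sigma$ lies in $(3/4,1)$, outside an explicit discrete set.

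We prove that the two modes alternate periodically. For $k=\lfloor 1/(4\sigma-3)\rfloor+1$ consecutive levels a typical block recalls a single pattern. For the next $k'=\lfloor k/(4\sigma-3)\rfloor+1$ levels it recalls all the patterns with nearly equal strength. The sequence then repeats for ever, and the overlap loses a factor close to $p$ in each period. In the thermodynamic limit there is no spontaneous Mattis magnetization, the susceptibility is infinite, and a stimulus that fades to zero along a generic fixed direction drives infinitely many switches between serial and parallel recall. The dyadic case $b=2$ is not covered.
\end{abstract}

\section*{Introduction}

The statistical mechanics of associative memory offers two basic modes of recall. At low noise and low storage, the Hopfield network \cite{hopfield,AGS} aligns with one stored pattern and ignores the others: it is a \emph{serial} processor. The multitasking network \cite{multi} has patterns with many blank entries, and can align with all of them together: it is a \emph{parallel} processor. Both are mean-field models.

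Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{source,letter} proposed that distance between neurons can produce parallel recall without blank entries. They placed the Hebb rule on Dyson's hierarchical lattice \cite{dyson} and, using the interpolation of \cite{CBG}, found self-consistent states of both kinds. These states come from bounds and approximations for the free energy, and the parallel ones are only meta-stable. It was left open what the Gibbs measure itself does, and whether it ever prefers parallel recall.

We answer this for trees with wide branching and $\sigma>3/4$. The mechanism is that \emph{the Hopfield network and the multitasking network renormalize into each other}. Heuristically, a small block recalls one pattern, and the energies of the $p$ patterns differ by small random amounts. For $\sigma>3/4$ these differences grow faster with the scale than the coupling between blocks. At some level each block therefore freezes onto a pattern of its own, and only its sign stays free. It has become a neuron whose $p$ pattern entries are all blank but one. Such neurons form a multitasking network, which recalls every pattern, with arbitrary signs. The choices of signs again differ slightly in energy, and at a higher level they freeze too. Each block is then a neuron with $p$ random binary entries, and we are back at the start. The two stages have different lengths because their energy differences start from different sizes.

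The competition between random energies and couplings is that of Imry and Ma \cite{IM}. The corresponding threshold for Ising chains in a random field is established in \cite{AW,COP,DHM}. That pattern fluctuations act like a random field was seen by Bovier, Gayrard and Picco in the Kac--Hopfield chain \cite{BGP}. The theorem of Aizenman and Wehr \cite{AW} concerns the quantity conjugate to the disorder, which here is not the overlap, and it does not describe the state that replaces order. Rigorous renormalization of Dyson's model goes back to Bleher and Sinai \cite{BS}, and wide branching is a standard way to make each level nearly mean-field \cite{DG}. Periodic renormalization trajectories were found on deterministic frustrated lattices in \cite{MBK}. To our knowledge, the periodic structure described here had not been predicted. Its period is at least five levels, so it differs from the one-level log-periodicity that the tree itself imposes \cite{meurice}.

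In Section One we define the model, state the results and reduce them to an induction. Section Two proves the inductive step. Its estimates must reproduce themselves without loss, since $b$ is fixed and the number of levels is infinite. Section Three returns to the Gibbs measure and the free energy. Appendix A collects the anti-concentration tools.

\section{Analysis of the Hopfield hierarchical model}

Fix $p\ge3$ and $\sigma\in(3/4,1)$. A block of level $n$ has $b^n$ neurons $S_i=\pm1$ and consists of $b$ blocks of level $n-1$. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent and uniform in $\{\pm1\}^p$. The vector of Mattis overlaps of a block $B$ is $m_B=|B|^{-1}\sum_{i\in B}\xi_iS_i$.

\begin{definition}
The Hamiltonian is given by $H_0=0$ and
\[
H_n(S)=\sum_{l=1}^bH_{n-1}(S^{(l)})-\frac1{2\,b^{2\sigma n}}\sum_{\mu=1}^p\sum_{i,j=1}^{b^n}\xi_i^\mu\xi_j^\mu S_iS_j ,
\]
where $S^{(l)}$ is the configuration of the $l$-th sub-block. The Gibbs average for $H_L$ at inverse temperature $\beta$ is $\langle\cdot\rangle_L$. The free energy with stimulus $h\in\R^p$ is
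\[
f(h)=\lim_{L\to\infty}b^{-L}\,\E\log\sum_S\exp\Big(-\beta H_L(S)+\beta h\cdot\sum_i\xi_iS_i\Big).
\]
\end{definition}

For $b=2$ this is the model of \cite{source}. For $b=2^r$ it is that model with every $r$-th level retained. Put
\[
\theta=2-2\sigma,\qquad \gamma=4\sigma-3=1-2\theta,\qquad \lambda=b^{\theta-1},\qquad c=p^{-1/2}.
\]

\begin{definition}
The serial and the parallel directions are the unit vectors
\[
\Ser=\{\pm e_1,\dots,\pm e_p\},\qquad \Par=\{\pm c\}^p .
\]
Let $k=\lfloor1/\gamma\rfloor+1$, $k'=\lfloor k/\gamma\rfloor+1$ and $K=k+k'$. Set $V_n=\Ser$ if $n\equiv1,\dots,k \pmod K$, and $V_n=\Par$ otherwise. We call $\sigma$ non-resonant if $k/\gamma$ is not an integer.
\end{definition}

The resonant values accumulate only at $3/4$. For example, $K=5$ for $11/12<\sigma<1$ and $K=6$ for $7/8<\sigma<11/12$. All congruences below are modulo $K$.

\begin{theorem}[Alternation across scales]\label{t1}
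Let $p\ge3$, let $\sigma\in(3/4,1)$ be non-resonant and let $\eta>0$. There is $b_0=b_0(p,\sigma,\eta)$ such that the following holds for $b\ge b_0$ and $\beta\ge b^{2K+3}$. There are deterministic numbers $a_n$, with $a_0=\sqrt p$ and
\[
|a_n/a_{n-1}-c|\le b^{-1/2}\ \text{ if }n\equiv1\text{ or }k+1,\qquad a_n=a_{n-1}\ \text{ otherwise},
\]
such that, for all $1\le n\le L$ and every block $B$ of level $n$,
\[
\E\big\langle\dist(m_B/a_n,V_n)^2\big\rangle_L\le\eta .
\]
\end{theorem}

\begin{theorem}[Response to a stimulus]\label{t2}
Under the same assumptions, and with the same $a_n$, let $n\not\equiv0,k$ and $\log b\le|h|/(\lambda^{n+1}a_n)\le\sqrt b$. Then, up to a factor in $[1-\eta,1+\eta]$,
\[
f(h)-f(0)=\beta a_n\times\begin{cases}\max_\mu|h_\mu|&\text{if }V_n=\Ser,\\ c\sum_\mu|h_\mu|&\text{if }V_n=\Par.\end{cases}
\]
\end{theorem}

The overlap of the infinite network under the stimulus $h$ is $\beta^{-1}\nabla f(h)$. Where $f$ is not differentiable, we mean any subgradient.

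\begin{corollary}\label{cor}
Under the same assumptions, for $b$ large, $f(h)-f(0)=o(|h|)$ and $(f(h)-f(0))/|h|^2\to\infty$ as $h\to0$.

Let $u$ be a unit vector with non-zero coordinates, whose largest modulus is attained only at the index $\mu$. If $b$ is large, depending also on $u$, the overlap under the stimulus $b^{1/4}\lambda^{n+1}a_nu$ is within $\eta a_n$ of
\[
a_n\operatorname{sgn}(u_\mu)\,e_\mu\quad\text{for all }n\equiv1,\qquad\quad a_nc\,(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_p)\quad\text{for all }n\equiv k+1 .
\]
\end{corollary}

\paragraph{Conventions.} Constants $C$ depend only on $p$ and $\sigma$. We write $A\lesssim A'$, or $A=O^*(A')$, for $|A|\le C(\log b)^CA'$. An event holds \emph{whp} if its complement has probability smaller than every power of $b$. These statements, and $o(1)$, refer to $b\to\infty$ and are uniform in the level. $B(x,r)$ is a closed ball and $B_r=B(0,r)$. A \emph{slope} of a convex function is a subgradient. $G$ is the group of signed permutations of the coordinates. The concentration function of $Y$ is $Q(Y;t)=\sup_x\Prob(x\le Y\le x+t)$.

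\subsection{The thermodynamic limit}

A block of level $n$ contributes $-\frac12b^{\theta n}|m_B|^2$ to the energy. Let $u_n=\lambda b^{\theta n}$, and let $-U$ be the part of $H_L$ that comes from the levels above $n$. Convexity of the square gives, for $\lambda\le1/2$,
\begin{equation}\label{upper}
0\le U\le u_n\sum_{B\text{ of level }n}|m_B|^2 .
\end{equation}
So the sequence defining $f$ is non-decreasing and bounded, as in \cite{source}.

We describe an isolated block $B$ of level $n$ by the even convex function
\[
\Psi_n(h)=\frac1{\beta u_n}\log\sum_S\exp\big(-\beta H_n(S)+\beta u_n\,h\cdot m_B\big).
\]
Define
\begin{equation}\label{R}
\mathsf RF(h)=\lambda^{-1}\max_m\Big[F(m+\lambda h)-\tfrac12|m|^2\Big],\qquad \mathsf S_aF(h)=\frac{F(ah)-F(0)}{a^2}.
\end{equation}
These maps commute up to additive constants. Let $F$ be convex and let $m$ be a maximizer. Then $F$ is touched from above by a parabola at $m+\lambda h$, so it is differentiable there, with
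\begin{equation}\label{sc}
m=\nabla F(m+\lambda h).
\end{equation}
The slopes of $\mathsf RF$ at $h$ are the convex combinations of the maximizers.

\begin{lemma}\label{temp}
If $F$ is the average of the functions $\Psi_n$ of the $b$ sub-blocks, then
\[
\sup|\Psi_{n+1}-\mathsf RF|\le \frac{p\log(b^n+1)}{\beta\lambda u_n}.
\]
\end{lemma}

\begin{proof}
Each sub-block overlap $m_l$ takes at most $(b^n+1)^p$ values. Replace the sums over these values by maxima. This lowers both $\Psi_{n+1}$ and $\mathsf RF$ by at most the stated amount. The two resulting expressions are equal, because $\frac12|\bar m|^2=\max_m(m\cdot\bar m-\frac12|m|^2)$ for $\bar m=b^{-1}\sum_l m_l$.
\end{proof}

We shall construct the $a_n$ and study $\psi_n=\mathsf S_{a_n}\Psi_n$. Since $a_n\ge(c/2)^n$ and $\beta\ge b^{2K+3}$, the error in Lemma \ref{temp} is at most $b^{-2K}a_n^2$ for all $n$, once $b$ is large.

\subsection{The mean-field scenario}

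\begin{definition}
A random function $\psi$ on $\R^p$ is symmetric if it is convex, even and Lipschitz, vanishes at $0$, and has a $G$-invariant law. It is tame if moreover $\Gamma=\sup_h[\psi(h)-|h|^2/4]$ satisfies $\E[e^\Gamma;\Gamma>2]\le e^{-\sqrt b}$.
\end{definition}

From now on $\{V,W\}=\{\Ser,\Par\}$. Note that $|v\cdot w|=c$ for all $v\in V$ and $w\in W$.

\begin{lemma}\label{mf}
Let $\psi$ be tame, with $\E\psi=N+o(1)$ uniformly on $B_3$. Suppose that either $N(x)=|V|^{-1}\sum_{v\in V}|v\cdot x|$ and $a=c$, or $N(x)=\max_{w\in W}w\cdot x$ and $a=1$. Let $F$ and $\bar\Gamma$ be the averages of $\psi$ and $\Gamma$ over $b$ independent copies. Then
\begin{equation}\label{growth}
\mathsf RF(h)-\mathsf RF(0)\le\bar\Gamma/\lambda+\lambda|h|^2/2 .
\end{equation}
For each $\eta>0$ there is $\eta'>0$ such that, for $b$ large and with probability at least $1-e^{-\eta'b}$, we have $\bar\Gamma\le2.1$ and:
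\begin{itemize}
\item[(a)] $F(x)-\frac12|x|^2\le\max_y[F(y)-\frac12|y|^2]-\eta'\dist(x,aW)^2$ whenever $\dist(x,aW)>\eta$;
\item[(b)] for $|h|\le\eta'/\lambda$, all maximizers in \eqref{R} are within $\eta$ of $aW$.
\end{itemize}
If $\alpha=a+o(1)$, every symmetric function uniformly within $o(1)$ of $\mathsf S_\alpha\mathsf RF$ is tame.
\end{lemma}

\begin{proof}
The bounds $F(x)\le\bar\Gamma+|x|^2/4$ and $\mathsf RF(0)\ge0$ give \eqref{growth}.

In both cases $N(x)\le a|x|$, with equality only on the rays through $W$. In the first case this follows from Cauchy--Schwarz: the mean of $(v\cdot x)^2$ is $|x|^2/p$, and $|v\cdot x|$ is constant on $V$ exactly when $x$ lies on such a ray. Hence $N(x)-|x|^2/2$ is maximal exactly on $aW$.

Apply Cram\'er's bound to $\bar\Gamma$, and to $F$ on a finite net. Outside an event of exponentially small probability, $\bar\Gamma\le2.1$ and $F$ is as close to $N$ on $B_3$ as we wish. Outside $B_3$ we then have $F(x)-|x|^2/2\le2.1-|x|^2/4<0$. This proves (a) and (b).

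On this event, for small $\eta$, the function $\mathsf S_\alpha\mathsf RF$ is $1.2$-Lipschitz on a ball of radius of order $1/\lambda$. With \eqref{growth}, its value $\Gamma'$ of $\Gamma$ is then at most $1.44$. In general $\Gamma'\le Cb^{-\theta}\sum_l\Gamma_l$, so Jensen's inequality gives $\E e^{2\Gamma'}\le\exp(Cb^{1-\theta})$. By Cauchy--Schwarz, the contribution of the exceptional event to $\E e^{\Gamma'}$ is exponentially small in $b$.
\end{proof}

The first case of the lemma exchanges $\Ser$ and $\Par$, and the second preserves them. It remains to decide which case occurs at each level.

\subsection{The not-mean-field scenario}

For non-resonant $\sigma$, neither $1/\gamma$ nor $k/\gamma$ is an integer. So we can fix $\eps>0$ with
\[
20\eps\le\min\big\{\theta,\ \gamma/2,\ |j\gamma-1|/2,\ |j\gamma-k|/2\ :\ j\in\mathbb Z\big\}.
\]
Put $\rho=b^{-10\eps}$, and $\delta_i=b^{-k/2+i\eps}$ for $i=1,2,3$. Since $k\ge2$,
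\[
b^{17\eps}\delta_3\le\lambda\le b^{-1/2-20\eps}.
\]

\begin{definition}\label{frozen}
Let $\psi$ be tame and let $(g_v)_{v\in V}$ be random numbers with $g_{-v}=g_v$, the pair $(\psi,g)$ having a $G$-invariant law. The pair is hard, with vertex $\pm v$, if $g_v\ge g_{v'}+20$ for all $v'\ne\pm v$. Otherwise it is soft. We say that $\psi$ is frozen of type $V$ if $g$ can be chosen so that:
\begin{itemize}
\item[(F1)] $\Prob(\text{soft},\ g_v-g_{v'}\in I)\le\rho|I|+\delta_1$ for all $v'\ne\pm v$ and all intervals $I$.
\item[(F2)] With probability at least $1-b^{-2K}$ the pair is regular. This means that $\Gamma\le2$ and that, on $B_4$:
\begin{itemize}
\item[(i)] $|\psi(h)-\max_v(g_v+v\cdot h)|\le\delta_3$;
\item[(ii)] if the pair is hard with vertex $\pm v$, then $|\psi(h)-\psi(h')|\le\delta_2$ whenever $h-h'\perp v$;
\item[(iii)] if $V=\Par$ and the pair is hard, then $|\psi(ce_\mu)-\psi(ce_\nu)|\le1/b$ for all $\mu,\nu$;
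\item[(iv)] if $V=\Ser$, then $|\psi(h)-\psi(\tau h)|\le\delta_1$ for all diagonal $\tau\in G$.
\end{itemize}
\item[(F3)] If $V=\Ser$, then $\Prob(|\psi(cw)-\psi(c\tau w)|\ge b^{-k/2-\eps})\ge3/4$ for all $w\in\Par$ and all diagonal $\tau\ne\pm1$ in $G$.
\end{itemize}
\end{definition}

A single neuron is frozen of type $\Par$. Indeed, with $v=c\xi_i$, the function $\psi_0$ depends only on $|v\cdot h|$ and equals $|v\cdot h|+O(b^{-2K})$. Take $g=0$ on $\pm v$ and $g=-20$ elsewhere.

\begin{proposition}\label{main}
Let $b$ be large, independently of $n$, and let $\psi_n$ be frozen of type $V$. Put $q=k$ if $V=\Par$, and $q=k'$ if $V=\Ser$. There is a number $\alpha=c+O^*(\delta_3)$ such that, with $a_{n+1}=\dots=a_{n+q}=\alpha a_n$:
\begin{itemize}
\item[(a)] for $1\le j<q$, the function $\psi_{n+j}$ is tame, and whp equals $\max_{w\in W}w\cdot h+o(1)$ on $B_4$;
\item[(b)] $\psi_{n+q}$ is frozen of type $W$.
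\end{itemize}
\end{proposition}

\section{Analysis of one half of the cycle}

This section proves Proposition \ref{main}. We call the blocks of level $n$ \emph{units}, and write $\psi^{(i)}$ for their functions. Whp, all the $b^q$ units of a block of level $n+q$ have $\Gamma\le2$, and only $O^*(1)$ of them are not regular.

We often apply Hoeffding's or Bernstein's inequality to variables that are bounded whp. This is done after truncation. Uniformity in a point $x$ comes from a union bound over a net of polynomial size. Exceptional events are negligible in expectations, by tameness.

\subsection{The stiffness of a retrieval state}

Let $r_0=c^2/10$. For $w\in W$ we define convex \emph{branches} $\psi_w^j$, attached to blocks of $b^j$ units. For $j=0$ the branch is the function of the unit. For $j\ge1$,
\begin{equation}\label{branch}
\psi_w^j(h)=\lambda^{-1}\max_{m\in B(cw,r_0)}\Big[F(m+\lambda h)-\tfrac12|m|^2\Big],
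\end{equation}
where $F$ is the average of $\psi_w^{j-1}$ over the sub-blocks. Note that $\psi^j_{-w}(h)=\psi^j_w(-h)$.

Fix $w$. Let $\Pi$ be the projection onto $w^\perp$, and let $\osc(\psi;A)$ be the diameter of the image under $\Pi$ of the slopes of $\psi$ on $A$. Let $V_w=\{v\in V:v\cdot w=c\}$. Let $v_i$ maximize $g$ over $V_w$ in unit $i$, with ties broken at random. The $v_i$ are independent and uniform on $V_w$, with mean $cw$. Let $\nu_j$ be the slope of least norm of $\psi_w^j$ at $cw$. The stabilizer of $w$ in $G$ fixes only the multiples of $w$, so $\E\,\Pi\nu_j=0$. Finally, put
\[
\chi_j=b^{-7\eps}\lambda^j,\qquad\omega_j=b^{-j}+\delta_3,\qquad\Lambda_j=b^{-j/2}+\delta_3 .
\]

\begin{lemma}\label{stiff}
Let $1\le j\le q$. Whp, for all $h,h'\in B_5$, the maximizers in \eqref{branch} are interior, and all slopes $m$ of $\psi^j_w$ at $h$ and $m'$ at $h'$ satisfy:
\begin{itemize}
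\item[(a)] $|m-m'|\lesssim\chi_j|h-h'|+\omega_j$;
\item[(b)] $|m\cdot w-c|\lesssim\omega_j$ and $|\Pi m|\lesssim b^{-j/2}+\delta_1$, so that $|m-cw|\lesssim\Lambda_j$;
\item[(c)] if the function of one unit is replaced by $x\mapsto v\cdot x$, with $v\in V_w$, every new slope at $h$ is $m+O^*(\omega_j)$.
\end{itemize}
Moreover, for every deterministic set $A\subset B_5$ of diameter $r$,
\begin{equation}\label{meanosc}
\E\osc(\psi_w^j;A)\lesssim\chi_jr+\delta_1 .
\end{equation}
\end{lemma}

The constant term in \eqref{meanosc} is $\delta_1$, although the units are only known up to $\delta_3$. This gain is what lets the induction close.

\begin{proof}
\emph{Step 1: one unit.} On $B(cw,3r_0)$ the maximum in (F2)(i) is attained in $V_w$. It is therefore affine in the direction $w$, with slope $c$. By convexity, the slopes $m$ of a regular unit at $x\in B(cw,2r_0)$ satisfy
\begin{equation}\label{unit}
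|m\cdot w-c|\le C\delta_3,\qquad |m-v|\le\frac{C\delta_3}{\min(t,1)} .
\end{equation}
The second bound holds if $g_v+v\cdot x$ exceeds its competitors in $V_w$ by $t$. For a hard unit it holds with $v=v_i$ and $t=1$.

Let $(C_v)$ be numbers independent of the unit, and let $t=\min|g_v+C_v-g_{v'}-C_{v'}|$ over distinct $v,v'\in V_w$. By (F1), $\Prob(\text{soft})\le C\rho$ and $\Prob(\text{soft},\,t\le s)\le C(\rho s+\delta_1)$. Summing over dyadic values of $t$ gives
\begin{equation}\label{wegner}
\E\Big[\mathbf 1_{t\le r+8\delta_3}+\min\Big(1,\frac{\delta_3}{\min(t,1)}\Big);\ \text{soft}\Big]\lesssim\rho r+\delta_1 .
\end{equation}
Take $C_v=v\cdot x$. We obtain $\E|\nu_0-v_i|\lesssim\delta_3$, and $\E\osc(\psi^0_w;A)\lesssim\rho r+\delta_3$ for $A\subset B(cw,2r_0)$.

\emph{Step 2: proof of (a)--(c).} Suppose the lemma holds below $j$. Apply Bernstein's inequality to the oscillations of the $b$ sub-blocks, on a net of balls with dyadic radii $r$. Their means are bounded by \eqref{meanosc} or by Step 1. Their sizes are $O^*(\chi_{j-1}r+\omega_{j-1})$. So whp, for all slopes $y,y'$ of $F$ at points $x,x'\in B(cw,2r_0)$,
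\begin{equation}\label{emp}
|\Pi(y-y')|\lesssim\chi_{j-1}|x-x'|+\omega'_j,\qquad|y\cdot w-c|\lesssim\omega_j .
\end{equation}
Here $\omega'_1=\omega_1$, and $\omega'_j=b^{-j}+\delta_1$ for $j\ge2$. The second bound follows from \eqref{unit}, because by \eqref{sc} the slopes of $F$ are averages of slopes of the $b^j$ units.

Let $\bar\nu$ be the average of $\nu_{j-1}$ over the sub-blocks. It is a slope of $F$ at $cw$, and Hoeffding's inequality gives $|\Pi\bar\nu|\lesssim b^{-j/2}+\delta_1$. All slopes of $F$ on $B(cw,2r_0)$ are thus $cw+o(1)$. So the maximizers are interior and satisfy \eqref{sc}. Insert \eqref{sc} in \eqref{emp}:
\begin{align}
|m-m'|&\lesssim\chi_{j-1}\big(|m-m'|+\lambda|h-h'|\big)+\omega_j,\label{i1}\\
|\Pi(m-\bar\nu)|&\lesssim\chi_{j-1}\big(|m-cw|+\lambda\big)+\omega'_j.\label{i2}
\end{align}
Since $\chi_{j-1}\le b^{-7\eps}$, these give (a) and (b). Replacing one unit moves the slopes of one sub-block by $O^*(\omega_{j-1})$, hence those of $F$ by $O^*(\omega_j)$. So \eqref{i1}, with $h=h'$, also holds between old and new maximizers. This gives (c).

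We record two consequences of \eqref{i2}. First,
\begin{equation}\label{avg}
\Pi m=\Pi\bar\nu+O^*(b^{-j/2-7\eps})\qquad(1\le j<k).
\end{equation}
Second, for $j=1$ put $z=b^{-1}\sum_iv_i$. Then $\bar\nu=z+O^*(\omega_1)$. So whp, for all $h\in B_5$, the point $m+\lambda h$ at which the units are evaluated lies in
\[
A_z=B(z,b^{-1/2-6\eps}).
\]

\emph{Step 3: proof of \eqref{meanosc} for $j>k/2$.} Here $j\ge2$, $\omega_j\le2\delta_3$ and $\omega'_j\le2\delta_1$. By \eqref{emp} and (a), the oscillation is whp $O^*(\chi_{j-1}(\lambda r+\omega_j)+\delta_1)$. This is $O^*(\chi_jr+\delta_1)$.

\emph{Step 4: proof of \eqref{meanosc} for $j\le k/2$.} Unfold \eqref{branch}. Then $b^{\theta j}\psi^j_w(h)$ is a maximum of $\sum_i\psi^{(i)}(x_i)$ minus a quadratic form. At a maximizer, the slope of $\psi_w^j$ is the average of the $\nabla\psi^{(i)}(x_i)$. So it suffices to fix $i$ and to bound the mean oscillation of $\Pi\nabla\psi^{(i)}(x_i)$, over $h\in A$ and over all maximizers. Units that are not regular contribute $O(b^{-2K})$.

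Suppose the unit is hard and regular. Its slopes on $B(cw,2r_0)$ have diameter at most $C\delta_3$, and $x_i\in A_z$. Condition on the unit and apply Lemma \ref{smooth} of the Appendix:
\begin{equation}\label{hard}
\E\big[\osc(\psi^{(i)};A_z);\ \text{hard and regular}\big]\le Cb^{-3\eps}\delta_3\le\delta_1 .
\end{equation}

Suppose the unit is soft and regular. We average over its own energies, in the manner of Wegner \cite{wegner}. Let $C_v(h)$ be the value of $b^{\theta j}\psi_w^j(h)$ when $\psi^{(i)}$ is replaced by $v\cdot x$. It is independent of the unit. By (c), the differences $C_v-C_{v'}$ have Lipschitz constant $O^*(b^{\theta j}\omega_j)$. This is $O^*(b^{3\eps}\lambda^j)$, because $j\le k/2$. So whp they vary on $A$ by at most some deterministic $r'\lesssim b^{3\eps}\lambda^jr$.

Fix $h_0\in A$ and define $t$ from the numbers $C_v(h_0)$. Let $v_*$ maximize $g_v+C_v(h_0)$, and suppose $t>2r'+8\delta_3$. For every $h\in A$, the true maximum is at least $g_{v_*}+C_{v_*}(h)-\delta_3$. Hence, at any maximizer,
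\[
g_v+v\cdot x_i\le\psi^{(i)}(x_i)+\delta_3-t/2\qquad(v\in V_w,\ v\ne v_*).
\]
So $v_*$ beats its competitors at $x_i$ by $t/4$. By \eqref{unit}, $\nabla\psi^{(i)}(x_i)$ stays within $C\delta_3/\min(t,1)$ of $v_*$. By \eqref{wegner}, the soft case contributes $O^*(\rho r'+\delta_1)=O^*(\chi_jr+\delta_1)$.
\end{proof}

The gain so far concerns only the directions orthogonal to $w$. For the direction $w$ we use the gain made in the \emph{previous} half cycle, which is recorded in (F2)(ii).

\begin{lemma}\label{long}
Let $\alpha=\E\,\nu_1\cdot w$, which does not depend on $w$. Then $\alpha=c+O^*(\delta_3)$, and whp all slopes $m$ of $\psi^q_w$ on $B_5$ satisfy $|m\cdot w-\alpha|\lesssim\delta_2$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{unit}. By (F2)(ii) and convexity, the slopes of a hard regular unit on $B(cw,2r_0)$ have component at most $\delta_2$ orthogonal to $v_i$. The vectors $v_i$ and $w$ make a fixed non-zero angle. So the slopes on $A_z$ have diameter at most $C(\delta_2+\osc(\psi^{(i)};A_z))$.

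Let $\Omega$ be the oscillation of $m\cdot w$ over the slopes of $\psi^1_w$ on $B_5$. Use \eqref{hard} for the hard units and \eqref{unit} for the soft ones. This gives $\E\Omega\lesssim\delta_2+\rho\delta_3\lesssim\delta_2$.

Each slope of $\psi_w^q$ is an average of slopes of $b^{q-1}$ independent copies of $\psi_w^1$. The variables $\Omega$ and $\nu_1\cdot w-\alpha$ have second moments $O^*(\delta_3^2)$, and are $O^*(\omega_1)$ whp. By Bernstein's inequality, $|m\cdot w-\alpha|\lesssim\delta_2+b^{-1/2}\delta_3+b^{-q}\lesssim\delta_2$.
\end{proof}

\subsection{The energy differences between retrieval states}

Let $\tau\in G$ be an involution, and put
\[
D_j(h)=\psi^j_w(h)-\psi^j_{\tau w}(\tau h).
\]
Any two elements of $W$ are exchanged by some involution. Evaluate each of the two maxima in $D_j$ at the maximizer of the other. By Lemma \ref{stiff}(b), whp, for $h\in B_5$,
\begin{equation}\label{sand}
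\min_x\ b^{-\theta}\sum_{l=1}^bD^{(l)}_{j-1}(x)\ \le\ D_j(h)\ \le\ \max_x\ b^{-\theta}\sum_{l=1}^bD^{(l)}_{j-1}(x).
\end{equation}
Here $l$ labels the sub-blocks, and $x$ runs over a ball of radius $O^*(\Lambda_j)$ around $cw+\lambda h$.

Applying $\tau$ to the $l$-th sub-block preserves its law and changes the sign of $D^{(l)}_{j-1}$. By Hoeffding's inequality, a sum of $b$ such antisymmetric terms, each of size at most $M$, is $O^*(\sqrt bM)$ uniformly in $x$. We call this \emph{symmetrization}. For $j\ge2$, the function $D_{j-1}$ has Lipschitz constant $O^*(\Lambda_{j-1})$. Symmetrizing its increments in \eqref{sand} gives, whp,
\begin{equation}\label{lin}
D_j(h)=b^{-\theta}\sum_{l=1}^bD^{(l)}_{j-1}(cw+\lambda h)+O^*(E_j),\qquad E_j=b^{1/2-\theta}\Lambda_{j-1}\Lambda_j .
\end{equation}

When $\tau w\ne\pm w$, the size of $D_j$ will turn out to be
\[
s_j=b^{(j\gamma-1)/2}\ \text{ if }V=\Par,\qquad s_j=b^{(j\gamma-k)/2}\ \text{ if }V=\Ser .
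\]
We have $s_j\le b^{-20\eps}$ for $j<q$, and $s_q\ge b^{20\eps}$. This is the origin of $k$ and $k'$.

\begin{lemma}\label{split}
(a) For $1\le j<q$, whp $\psi^j_w(0)-\psi^j_{w'}(0)=o(1)$ for all $w,w'\in W$.

(b) For $w'\ne\pm w$ and $t>0$, we have $Q(\psi^q_w(0)-\psi^q_{w'}(0);t)\lesssim b^{-18\eps}t+b^{-k/2}$.
\end{lemma}

\begin{proof}
Let $\tau w=w'\ne\pm w$. Put $h_q=0$ and $h_{j-1}=cw+\lambda h_j$. Suppose that $j\ge2$, that $Q(D_{j-1}(h_{j-1});t)\le1/2$ and that $E_j\lesssim b^{-\theta}t$. Then \eqref{lin} and Kesten's inequality \eqref{kesten} give
\begin{equation}\label{chain}
Q\big(D_j(h_j);b^{-\theta}t\big)\lesssim b^{-1/2}\,Q\big(D_{j-1}(h_{j-1});t\big)+b^{-K}.
\end{equation}
Since $Q$ is subadditive in $t$, part (b) follows once $Q(D_q(0);t)\lesssim b^{-k/2}$ for one value $t\ge b^{18\eps-k/2}$.

\emph{The serial half: $V=\Par$.} By symmetry, take $w=e_1$, $w'=e_2$, and $\tau$ the transposition. Within distance $O^*(b^{-1/2})$ of $cw$, the average $F$ of $b$ units has slopes $cw+O^*(b^{-1/2})$. Therefore
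\[
\psi_w^1(h)=\lambda^{-1}\big(F(cw)-c^2/2\big)+cw\cdot h+O^*(b^{-\theta}).
\]
For a regular unit, $|\psi^{(i)}(ce_1)-\psi^{(i)}(ce_2)|\le2\delta_3$. By symmetrization, $F(ce_1)-F(ce_2)=O^*(1/b)$. So $\sup_{B_5}|D_1|\lesssim b^{-\theta}=s_1$. By \eqref{sand} and symmetrization, $\sup_{B_5}|D_j|\lesssim s_j$. This proves (a).

For (b), we first show that
\begin{equation}\label{seed}
Q\big(b^\theta D_1(h_1);b^{-1/2}\big)\lesssim b^{-1/2}.
\end{equation}
Condition on the set $I$ of hard regular units among the $b$, and on the units outside $I$. Whp $|I|\ge3b/4$. For $i\in I$ write the vertex as $\pm c\zeta_i$, with the $\zeta_i$ independent and uniform in $\{\pm1\}^p$. For $\mu=1,2$, the function
\[
\psi^{(i)}(x)-\psi^{(i)}(ce_\mu)-c\,\zeta_i^\mu\,\zeta_i\cdot(x-ce_\mu)
\]
is convex, and is $C\delta_3$-Lipschitz on $B(ce_\mu,2r_0)$. Replace it by its mean, for each $i\in I$. This changes the slopes of $F$ by $O(\delta_3)$, so the maximizers remain within $O^*(b^{-1/2})$ of $ce_\mu$. At that distance it changes $bF$ by $O^*(\delta_3)$, by Hoeffding's inequality.

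Let $Z_\mu$ be the component of $\frac cb\sum_{i\in I}\zeta_i^\mu\zeta_i$ orthogonal to $e_\mu$. Substitute $m=m'+Z_\mu$ in \eqref{branch}, and recall that $h_1$ is a positive multiple of $e_1$. We get
\[
b^\theta\psi^1_{e_\mu}(|h_1|e_\mu)=\sum_{i\in I}\psi^{(i)}(ce_\mu)+\frac b2|Z_\mu|^2+\Phi_\mu(Z_\mu)+O^*(\delta_3).
\]
Here $\Phi_\mu$ is determined by the conditioning. It is convex, being a maximum over $m'\in B(ce_\mu,r_0)$ of convex functions. By (F2)(iii) and symmetrization, the first terms for $\mu=1$ and $\mu=2$ differ by $O^*(b^{-1/2})$.

We now use $p\ge3$. Condition also on all $\zeta_i^\nu$ with $\nu\ne3$, and put $N_\mu=\sum_{i\in I}\zeta_i^\mu\zeta_i^3$. Then
\[
b^\theta D_1(h_1)=f_1(N_1)-f_2(N_2)+O^*(b^{-1/2}),
\]
where each $f_\mu(N)-c^2N^2/(2b)$ is convex. Whp, $(N_1+N_2)/2$ and $(N_1-N_2)/2$ are independent sums of at least $b/4$ random signs. So each value of $(N_1,N_2)$ has probability at most $C/b$. Also $|N_\mu|\le\sqrt b\log b$ whp. Lemma \ref{count} of the Appendix now gives \eqref{seed}.

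For $2\le j\le k$ we have $E_j\lesssim b^{1-\theta-j+3\eps}\le b^{-1/2-\theta j}$. Starting from \eqref{seed}, we may thus apply \eqref{chain} $k-1$ times. This yields $Q(D_k(0);t)\lesssim b^{-k/2}$ for $t=b^{-1/2-\theta k}=s_kb^{-k/2}$, as required.

\emph{The parallel half: $V=\Ser$.} Take $\tau$ diagonal, so that $\tau\ne\pm1$. We first work on the event that all units are regular, which has probability at least $1-b^{-K}$.

By (F2)(iv), $|D_0|\le\delta_1$. For a hard unit, both terms of $D_0$ have slopes $v_i+O(\delta_3)$ near $cw$. So $D_0(x)-D_0(cw)=O^*(\delta_3b^{-1/2})$ on the ball that occurs in \eqref{sand} for $j=1$. There are $O^*(\rho b)$ soft units among $b$. By symmetrization, the sum of these increments over $b$ units is $O^*(\sqrt{\rho b}\,\delta_1)$. This is the case $j=1$ of
\begin{equation}\label{parsum}
\sup_{h\in B_5}\Big|D_j(h)-b^{-\theta j}\sum_{i=1}^{b^j}D_0^{(i)}(cw)\Big|\lesssim b^{-4\eps}s_j .
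\end{equation}
The remainder in \eqref{parsum} is antisymmetric. So \eqref{sand} and symmetrization extend the bound to every $j\le k'$. In particular, $|D_j|\lesssim b^\eps s_j$.

If some units are not regular, resample each of them until it is. This changes the branches by $O^*(b^{-\theta j})$, and produces a block with the law conditioned on regularity. So (a) holds whp.

The variable $D_0(cw)$ is symmetric, and (F3) gives $Q(D_0(cw);b^{-k/2-\eps})\le5/8$. Let $j_0=k'-k\ge1$. By \eqref{parsum} and the Kolmogorov--Rogozin inequality \eqref{KR},
\[
Q\big(D_{j_0}(h_{j_0});b^{-2\eps}s_{j_0}\big)\le1/2 .
\]
We have $k'\ge2k-1$: this is clear for $k=2$, and $1/\gamma>2$ when $k\ge3$. So $j>j_0$ implies $j\ge k$, and then $E_j\lesssim b^{-\theta}\delta_3\le b^{-k/2}$. We may thus apply \eqref{chain} $k$ times. This yields $Q(D_{k'}(0);t)\lesssim b^{-k/2}$ for $t=b^{-2\eps}s_{k'}b^{-k/2}$, as required.
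\end{proof}

The next lemma measures how far a single branch is from being symmetric. In the serial half, this asymmetry is what seeds the energy differences of the following parallel half.

\begin{lemma}\label{odd}
Let $\tau\in G$ be an involution with $\tau w=w$.

(a) Whp, $\sup_{B_5}|D_q|\lesssim b^{-1/2}\Lambda_{q-1}$.

(b) If $V=\Par$, $h\in B_5$ and $|h-\tau h|\ge c^3$, then $\Prob(|D_k(h)|\le b^{-k/2-\eps/2})=o(1)$.
\end{lemma}

\begin{proof}
On the ball that occurs in \eqref{sand} for $j=q$, we have $|x-\tau x|\lesssim\lambda+\Lambda_q\lesssim\lambda$. Also $x-\tau x\perp w$. So $|D_{q-1}(x)|\lesssim\lambda\Lambda_{q-1}$, and symmetrization gives (a).

For (b), put $u=h-\tau h$, which is orthogonal to $w$. There is a constant $t_0>0$ with $Q(v_i\cdot u;t_0)\le1/2$. By \eqref{avg}, \eqref{KR} and induction on $j$,
\[
Q(\nu_j\cdot u;\,tb^{-j/2})\le Ct+o(1)\qquad(1\le j<k,\ t>0).
\]
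Again by \eqref{avg},
\[
D_{k-1}(cw+\lambda h)=\lambda\big(\nu_{k-1}\cdot u+o(b^{-(k-1)/2})\big).
\]
Insert this in \eqref{lin} and apply \eqref{KR} once more. The error is $E_k\lesssim b^{-k/2}\delta_3/\lambda\le b^{-k/2-17\eps}$. We obtain $Q(D_k(h);tb^{-k/2})\le Ct+o(1)$.
\end{proof}

\subsection{Closing the cycle}

\begin{proof}[Proof of Proposition \ref{main}]
Take $\alpha$ from Lemma \ref{long}. Let $\psi^j$ be obtained from the units by averaging and applying $\mathsf R$, $j$ times, with no restriction on the maxima. The map $\mathsf R$ multiplies uniform errors by at most $1/\lambda$. So Lemma \ref{temp} gives
\begin{equation}\label{true}
\sup|\psi_{n+j}-\mathsf S_\alpha\psi^j|\le b^{-K}\qquad(1\le j\le q).
\end{equation}

We claim that $\mathsf S_\alpha\psi^j$ and $\psi_{n+j}$ are tame, and that whp $\psi^j=\max_w\psi_w^j$ on $B_5$. A unit is hard and regular with probability $1-o(1)$, and then equals $|v\cdot h|+O(\delta_3)$ on $B_4$. So the first case of Lemma \ref{mf} gives the claim for $j=1$.

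Suppose the claim holds for some $j<q$. By Lemmas \ref{stiff}(b) and \ref{split}(a), whp $\mathsf S_\alpha\psi^j=\max_ww\cdot h+o(1)$ on $B_4$, and $\psi^j=\psi^j_w$ on $B(cw,2r_0)$. The second case of Lemma \ref{mf} then gives the claim for $j+1$. This also proves part (a).

For part (b), put
\[
g_w=\alpha^{-2}\Big(\psi_w^q(0)-\max_{w'}\psi^q_{w'}(0)\Big).
\]
The construction commutes with $G$, so the joint law is invariant. Property (F1) follows from Lemma \ref{split}(b).

By Lemmas \ref{stiff}(b) and \ref{long}, the rescaled branch $w$ whp has slopes $w+O^*(\delta_2)$, with component $O^*(\delta_1)$ orthogonal to $w$. The first bound gives (F2)(i). For a hard pair only the branches $\pm w$ of its vertex matter on $B_4$, so the second bound gives (F2)(ii).

Let $W=\Par$, and let the pair be hard with vertex $\pm w$. The signed transposition exchanging $\operatorname{sgn}(w_\mu)e_\mu$ and $\operatorname{sgn}(w_\nu)e_\nu$ fixes $w$. Lemma \ref{odd}(a) bounds the difference in (F2)(iii) by $O^*(b^{-1/2}\delta_3)$, which is less than $1/b$.

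Let $W=\Ser$, and let $\tau$ be diagonal. Each $w\in\Ser$ is fixed by $\tau$ or by $-\tau$. By evenness and Lemma \ref{odd}(a), the difference in (F2)(iv) is $O^*(b^{-k/2})$.

All these bounds hold whp, so (F2) follows. Finally, let $W=\Ser$. By (F1) the pair is hard with probability $1-o(1)$. The difference in (F3) is then, up to the error \eqref{true}, one of finitely many variables $\alpha^{-2}D_k(h)$ covered by Lemma \ref{odd}(b). This gives (F3).
\end{proof}

\section{Analysis of the retrieval}

Starting from $\psi_0$, Proposition \ref{main} defines $a_n$ for all $n$. It also shows that Lemma \ref{mf} applies to $\psi_{n-1}$ for every $n\ge1$, with $W=V_n$ and $a=a_n/a_{n-1}+o(1)$. We call a block of level $n$ \emph{good} if the event of that lemma holds for its sub-blocks. For an isolated block put
\[
\varphi(m)=\frac1{\beta u_na_n^2}\log\big\langle\mathbf 1_{m_B=a_nm}\big\rangle_n\le0 .
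\]
In these units, replacing a sum over $m$ by a maximum costs at most $1$.

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\alpha=a_n/a_{n-1}$, and let $F$ be the average of $\psi_{n-1}$ over the sub-blocks. We have $\frac12|m_B|^2\ge y\cdot m_B-\frac12|y|^2$, with equality at $y=m_B$. Use the equality in the numerator of the Gibbs probability and the inequality in its denominator:
\[
\varphi(m)\le\frac1{\lambda\alpha^2}\Big(F(\alpha m)-\tfrac12|\alpha m|^2-\max_y\big[F(y)-\tfrac12|y|^2\big]\Big).
\]
In particular, $\varphi(m)\le(C\bar\Gamma-|m|^2/4)/\lambda$.

Let $\Theta(m)=\dist(m,V_n)^2$ if this exceeds $\eta/2$, and $\Theta(m)=0$ otherwise. We may assume $\eta\le1$. By Lemma \ref{mf}(a), there is $\eta''\in(0,1/8)$, depending on $\eta$, such that $\varphi\le-\eta''\Theta/\lambda$ for good blocks. Put $M=\eta''/(2\lambda)$. Then
\[
\max_m\big[\varphi(m)+|m|^2+M\Theta(m)\big]
\]
is at most $C$ for good blocks, and at most $C(1+\bar\Gamma)/\lambda$ always. Its mean is therefore at most $C$.

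Let $s=\beta u_na_n^2M$. By Jensen's inequality and both bounds in \eqref{upper},
\[
s\sum_B\langle\Theta(m_B/a_n)\rangle_L\le\log\Big\langle e^{s\sum_B\Theta(m_B/a_n)}\Big\rangle_L\le\sum_B\log\Big\langle e^{\beta u_n|m_B|^2+s\Theta(m_B/a_n)}\Big\rangle_n ,
\]
where the sums run over the blocks of level $n$. Take expectations. All these blocks have the same law, so $\E\langle\Theta\rangle_L\le C/M$. This is below $\eta/2$ for large $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $h=\lambda^{n+1}a_nx$, with $|x|\le\sqrt b=o(1/\lambda)$. By \eqref{upper}, and up to a constant independent of $x$, the ratio $f(h)/(\beta\lambda^{n+1}a_n^2)$ lies between $\E\psi_n(x)$ and
\[
1+\E\max_m\big[\varphi(m)+x\cdot m+|m|^2\big]\le1+\E\max_z\big[\psi_n(z)-\tfrac14|z-x|^2\big].
\]
For a good block, $\psi_n$ is within $o(1)$ of a $2$-Lipschitz function on a ball of radius of order $1/\lambda$. Beyond that ball it obeys \eqref{growth}, after rescaling. So the last maximum is at most $\psi_n(x)+C$. The other blocks contribute $o(1)$, again by \eqref{growth}. Hence
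\[
f(h)-f(0)=\beta\lambda^{n+1}a_n^2\big(\E\psi_n(x)+O(1)\big).
\]

Let $N(x)=\max_{w\in V_n}w\cdot x$ and $|x|\ge\log b$. Lemma \ref{mf}(b) bounds the slopes, and gives $\E\psi_n(x)\le N(x)+o(|x|)$. Since $n\not\equiv0,k$, convexity and Proposition \ref{main}(a) give
\[
\E\psi_n(x)\ge|x|\,\E\psi_n(x/|x|)=N(x)+o(|x|).
\]
Finally, $N(x)=\max_\mu|x_\mu|$ if $V_n=\Ser$, and $N(x)=c\sum_\mu|x_\mu|$ if $V_n=\Par$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The ratio $(f(h)-f(0))/|h|$ is non-decreasing along rays, and the windows of Theorem \ref{t2} recur with bounded ratios. So this ratio is comparable to $a_n$ when $|h|$ is comparable to $\lambda^na_n$, with constants depending on $b$ and $\beta$. This gives the first two claims.

Put $t_n=b^{1/4}\lambda^{n+1}a_n$. Near $u$, the convex function $x\mapsto(f(t_nx)-f(0))/(\beta a_nt_n)$ is within $o(1)$ of $N$, uniformly over $n\equiv1$ and $n\equiv k+1$. The function $N$ is linear near $u$. So the slopes at $u$ are $\nabla N(u)+o(1)$.
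\end{proof}

\section{Outlooks and conclusions}

In the regime studied here, a hierarchical Hebbian network performs both serial and parallel recall, as proposed in \cite{source}. Both occur in equilibrium, and the size of the block, or the strength of the stimulus, decides between them. Neither survives as a spontaneous magnetization of the infinite network. By Theorem \ref{t1}, the overlap of $N$ neurons decays like a power of $N$, with exponent
\[
(1+o(1))\,\frac{\log p}{K\log b}\qquad\text{as }b\to\infty .
\]
The period $K$ is a step function of $\sigma$, and it diverges like $(4\sigma-3)^{-2}$ as $\sigma\downarrow3/4$.

Several questions remain open. We have shown that the renormalized laws visit the same classes periodically, but not that they converge to a periodic orbit. We have not classified the infinite-volume Gibbs states. At resonant $\sigma$, the random energies and the coupling are comparable at one level, and directions other than $\Ser$ and $\Par$ might appear. Finally, the proof needs wide branching, and we do not know whether any alternation survives for $b=2$.

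\section*{Appendix A: Anti-concentration}

Let $Y_1,\dots,Y_N$ be independent copies of $Y$, with $Q(Y;t)\le3/4$. We use the Kolmogorov--Rogozin inequality \cite{rogozin} and Kesten's refinement \cite{kesten} in the forms
\begin{align}
Q(Y_1+\dots+Y_N;t')&\le C\,\frac{t'}{t\sqrt N}\qquad(t'\ge t),\label{KR}\\
Q(Y_1+\dots+Y_N;t)&\le C\,\frac{Q(Y;t)}{\sqrt N}.\label{kesten}
\end{align}

\begin{lemma}\label{smooth}
Let $\psi$ be a deterministic convex function whose slopes on $B(cw,2r_0)$ have diameter at most $d$. Let $z=b^{-1}\sum_{i=1}^bv_i$, where one $v_i$ is fixed and the others are independent and uniform on $V_w$. Then
\[
\E\big[\osc(\psi;B(z,b^{-1/2-6\eps}));\ |z-cw|\le r_0\big]\le Cb^{-3\eps}d .
\]
\end{lemma}

\begin{proof}
The vectors $u=v-v'$, with $v,v'\in V_w$, span $w^\perp$. So it suffices to bound the width of the set of slopes in each such direction. Put $s=b^{-1/2-6\eps}$ and $T=b^{-1/2-3\eps}$. For a slope $m$ on $B(z,s)$, convexity gives $\psi(z\pm Tu)-\psi(z)\ge\pm Tm\cdot u-sd$. The width is thus at most $(\Delta+2sd)/T$, where
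\[
\Delta=\psi(z+Tu)+\psi(z-Tu)-2\psi(z).
\]

Condition on the set of indices with $v_i\in\{v,v'\}$, and on the other $v_i$. Then $z$ moves on a line of direction $u$, in steps $u/b$, with a binomial law. Outside an event of exponentially small probability there are at least $b/C$ trials. A segment of length $2T|u|$ then has probability at most $CT\sqrt b$.

Along the line, inside $B(cw,2r_0)$, the second derivative of $\psi$ is a positive measure of mass at most $Cd$. The quantity $\Delta$ is its integral against a tent of height $T$ and half-width $T$, centred at $z$. So $\E\Delta\le CdT^2\sqrt b$. The mean width is at most $Cd(T\sqrt b+s/T)$, as claimed.
\end{proof}

\begin{lemma}\label{count}
Let $f_\mu(N)-c^2N^2/(2b)$ be convex for $\mu=1,2$, and let $M\ge2$. For any interval of length $t$, at most $C(M+tb\log M)$ integer pairs in $[-M,M]^2$ have $f_1(N_1)-f_2(N_2)$ in that interval.
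\end{lemma}

\begin{proof}
Let $d_\mu$ be the distance from $N_\mu$ to an integer minimizer of $f_\mu$ on $[-M,M]$. By symmetry it suffices to count the pairs with $d_1\ge d_2$. Fix $N_2$. On each side of its minimizer, and at distance at least $\max(d_2,1)$ from it, $f_1$ is monotone with increments at least $c^2\max(d_2,1)/b$. So there are at most $C(1+tb/(d_2+1))$ admissible values of $N_1$. Summing over $N_2$ gives the bound.
\end{proof}

\end{document}
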